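# Dueling Bandits with Dependent Arms and Nearly Tied Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak regret in dueling bandits whose $N$ arms have utilities that are linear in $d$ features. Chen and Frazier bounded this regret by a constant that is proportional to the number of possible rankings and that diverges when any two arms are nearly tied. We remove both dependences. Under the same assumptions, and with no tuning, our algorithm Search And Challenge (SAC) has expected cumulative regret

$$\tilde O\Big(\sqrt{dN}\,\max_{i<j}\frac{u(i)-u(j)}{(2p_{i,j}-1)^2}\Big)$$

over an infinite horizon. Here $u(i)$ is the utility of the $i$th best arm and $p_{i,j}$ is the probability that it beats the $j$th. Earlier horizon-free bounds are at least linear in $N$. More generally, we determine the optimal regret, up to logarithmic factors, whenever $2p_{i,j}-1$ is bounded below by a power of the utility difference and $d\ge 40\log N$.

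## 1 Introduction

A recommender can learn a user's tastes by showing two items at a time and recording which one is picked. The user is well served if either item is good, so we charge the system only for the shortfall of the better one. This loss is called weak regret. Items have features, and feedback on one pair therefore says something about other pairs.

For example, think of a service that suggests two restaurants out of many thousands. Features should spare it from trying every restaurant. A large catalog also contains many pairs that the user likes almost equally, and a choice between two of these is close to a coin toss. Such pairs matter little to the user, and they should not dominate a regret guarantee.

Chen and Frazier [1] introduced this problem and the algorithm Comparing The Best (CTB). Their main theorem bounds its expected cumulative regret by

$$\frac{(N-1)(N-2)}{2}\,M\,\frac{p}{(2p-1)^2}\,\Lambda .$$

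Here $M$ is the number of possible rankings, which is $O(N^{2d})$ for linear utilities, $\Lambda$ is the range of the utilities, and $p=\min_{i<j}p_{i,j}$. A single nearly tied pair of poor arms makes this bound arbitrarily large.

We let the advantage $2p_{i,j}-1$ be as small as $\beta(x/\Lambda)^\kappa$ for two arms whose utilities differ by $x$. The bound of [1] corresponds to $\kappa=0$. Let $\Delta$ be the utility difference between the two best arms. We show that the optimal regret is, up to logarithms, $\Lambda/\beta^2$ times the following factor.

| Exponent | Factor |
|---|---|
| $0\le\kappa\le 1/2$ | $d^{1/(1+2\kappa)}N^{2\kappa/(1+2\kappa)}$ |
| $1/2\le\kappa\le1$ | $\sqrt{dN}\,(\Lambda/\Delta)^{2\kappa-1}$ |
| $\kappa\ge1$ | $\sqrt{\min\{d^\kappa,N\}\,N}\,(\Lambda/\Delta)^{2\kappa-1}$ |

Section 2 reviews earlier work and Section 3 states the model. Section 4 defines SAC, and Section 5 proves its regret bound. Section 6 gives a version that needs neither $\kappa$ nor $\beta$. Section 7 proves the matching lower bound.

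## 2 Related Work

Weak regret was defined in [2]. For arms without features, [3] proposed Winner Stays, whose weak regret is $O(N\log N)$ for fixed $p$ under a total order. [4] proposed WR-TINF, which misses the best arm $O(N/\min_{j>1}(2p_{1,j}-1)^2)$ times in expectation, and proved a matching worst-case lower bound. [5] also obtains linear dependence on $N$, by alternating tournaments with rounds in which an incumbent faces every other arm. Our outer loop has the same shape. None of these bounds uses features. When winning probabilities are a known function of the utility difference, [6] and [7] use features to obtain regret of order $\sqrt T$ in the horizon $T$. Like [1], we assume no such function.

Our condition on the noise comes from [8], which studies convex optimization with comparisons. [9] uses a two-sided version for active classification with persistent noise. With exact comparisons, [10] sorts a small sample and infers the labels of many other points, and [11] adapts this method to linear optimization. Our search follows their plan of sampling, inferring and discarding, and uses their symmetry argument. For $\kappa=0$, repetition simulates exact comparisons cheaply, so the main new content of this paper is the case $\kappa>0$. There, sorting the whole sample accurately enough costs an extra power of $d$. We avoid this cost by refining only randomly chosen parts of the order.

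We also borrow several tools. Buying expensive corrections rarely is the idea of multilevel Monte Carlo [12]. The two least-squares inequalities in Lemma 5 are block versions of known ones [13, 14]. Hiding the best arm among nearly orthogonal features is a device from misspecified linear bandits [15].

## 3 Problem Formulation

There are $N\ge2$ arms with known features $A_1,\dots,A_N\in\mathbb R^d$. Arm $a$ has utility $u(a)=\theta\cdot A_a$, where $\theta$ is unknown. We take $d\le N$ and do all linear algebra in the span of the differences $A_a-A_b$. The arbitrary utility functions allowed in [1] are covered by taking $d=N$ and coordinate vectors as features.

For the analysis, number the arms so that $u(1)>\dots>u(N)$. Put $\Lambda=u(1)-u(N)$ and $\Delta=u(1)-u(2)$. The *gap* of arm $a$ is $u(1)-u(a)$.

At time $t$ the system picks arms $X_{t,1},X_{t,2}$ and sees which one wins the duel. For $i<j$, arm $i$ beats arm $j$ with a fixed unknown probability $p_{i,j}>1/2$, independently of the past. The cumulative regret is

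$$R(T)=\sum_{t=1}^T\big[u(1)-\max\{u(X_{t,1}),u(X_{t,2})\}\big].$$

Let $\kappa\ge0$ and $\beta\in(0,1]$ satisfy

$$2p_{i,j}-1\ \ge\ \beta\Big(\frac{u(i)-u(j)}{\Lambda}\Big)^{\kappa}\qquad\text{for all }i<j.\tag{1}$$

This excludes no instance, since for every $\kappa$ some $\beta$ works. For $\kappa=0$ we may take $\beta=2p-1$.

The logit and probit models, which are the two examples in [1], show why $\kappa>0$ matters. In both, $2p-1\le\Lambda/(N-1)$, because two consecutive utilities must be that close. However, the advantage is a concave function of the utility difference. So (1) holds with $\kappa=1$ and $\beta=2p_{1,N}-1$, the largest advantage.

We write

$$\bar\kappa=\max\{1,\kappa\},\qquad D=\min\{N,d^{\bar\kappa}\},\qquad \alpha=\min\Big\{\frac{2\kappa}{1+2\kappa},\frac12\Big\}.$$

The symbols $c_\kappa,C_\kappa$ denote positive constants that depend only on $\kappa$. Logarithms are natural unless a base is shown.

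## 4 Methods

Given a failure probability $\delta\le1/2$, let $L=\lceil C_0\log(N/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Definition 4.1.** A *comparison* of two arms at threshold $\nu\le1$ consists of $\lceil 8L/\nu^2\rceil$ duels, scored $\pm1$. If the mean score has absolute value at least $\nu/2$, the arm with more wins is declared better. Otherwise the result is a *tie*. The comparison is *accurate* if the mean score differs from its expectation by less than $\nu/2$.

By Hoeffding's inequality, a comparison is accurate with probability at least $1-2e^{-L}$. An accurate comparison never declares the worse arm better. An accurate tie means that the advantage is less than $\nu$. By (1), the two utilities then differ by at most

$$\psi(\nu)=\begin{cases}\Lambda,&\nu>\beta,\\ \Lambda(\nu/\beta)^{1/\kappa},&\nu\le\beta,\ \kappa>0,\\ 0,&\nu\le\beta,\ \kappa=0.\end{cases}$$

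SAC alternates two activities. It searches for a good arm using few comparisons, each of which may involve two poor arms. It then challenges every arm with the arm it found. Challenges are numerous, but they cost little regret and they keep poor arms out of the next search. A parameter $\lambda\in[1,N/D]$ balances the two.

> **Algorithm 1: Search And Challenge (SAC)**
>
> Input: $\bar\kappa$, $\nu_0\in(0,1]$ and $\lambda$. Let $S_0$ contain all arms.
>
> For $k=0,1,2,\dots$, with $\nu_k=2^{-k}\nu_0$ and $\delta=\delta_k=8^{-k}/N$:
>
> Step 1: Let $b_k=\mathrm{Search}(S_k,\nu_k/\sqrt\lambda,\delta_k)$.
>
> Step 2: Compare $b_k$ with each of the other $N-1$ arms at threshold $\nu_k$.
>
> Step 3: Let $S_{k+1}$ consist of $b_k$ and all arms not declared worse than it.

We now define $\mathrm{Search}(S,\nu,\delta)$. Let $\rho=2L$, let $n$ be the power of two in $[dL^6,2dL^6)$, and let $\ell^*$ be the least integer with $\rho^{\ell^*-1}\ge\sqrt n$. For large $C_0$, each of $\log_2n$, $\ell^*$ and $\log(N/\delta)$ is at most $L/100$.

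The search uses a quicksort tree in which ties are examined again at a finer threshold.

**Definition 4.2.** Draw an infinite stream $e_1,e_2,\dots$ of independent uniform arms from $S$. The nodes of the *sorting tree* are nonempty subsets of $S$. The root is $S$, with level $0$ and depth $1$. The *pivot* $c(J)$ of a node $J$ is the first stream arm that lies in $J$, and $\tau(J)$ is its position in the stream.

A node of level $\ell^*$ or depth $L$ has no children. At any other node $J$, of level $\ell$, each arm of $J\setminus\{c(J)\}$ is compared with $c(J)$ at threshold $\nu(L^{15}\rho^\ell)^{-\bar\kappa}$. The arms declared better and the arms declared worse form two *strict children* of level $\ell$. The tied arms form the *tie child*, of level $\ell+1$. Empty children are omitted.

For nodes, $J'\subseteq J$ means that $J'$ is $J$ or a descendant of $J$. There are at most $N$ nodes, since their pivots are distinct.

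The tree is not built in full. To *route* an arm is to pass it down from the root, making only the comparisons on its own path. Routing $e_1,\dots,e_m$ in order reveals the pivots of the nodes with $\tau(J)\le m$. For the analysis we draw the outcome for every pair and level in advance. The whole tree is then defined independently of which arms are routed.

Call a node *early* if it has level $0$ and $\tau(J)\le n$. The early nodes form a binary search tree. List their pivots $c_1,\dots,c_K$ in its order, best first. A *slot* is a strict child of an early node that is not itself early. There is at most one slot between consecutive pivots, one before $c_1$, and one after $c_K$.

**Definition 4.3.** Arm $a$ is *anchored at* $j$ if it equals $c_j$, lies in the tie child of $c_j$'s node, or lies in the slot between $c_{j-1}$ and $c_j$ with $j\ge2$. We then put $j(a)=j$ and $z(a)=A_a-A_{c_j}$. For an arm that is not anchored, put $j(a)=1$ and $z(a)=0$.

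Next draw a fresh sample $a_1,\dots,a_n$, independent and uniform on $S$, and write $z_i=z(a_i)$. Define

$$V_0=\frac{\delta^2}{N^2}\sum_{1\le a<b\le N}(A_a-A_b)(A_a-A_b)^\top,\qquad V_j=V_0+\sum_{i:\,j(a_i)\le j}z_iz_i^\top .$$

For $b\in S$ and $1\le j\le K$, let $z=A_b-A_{c_j}$ and define

$$\mathrm{lev}(b,j)=z^\top V_j^{-1}z,\qquad w_i(b,j)=z_i^\top V_j^{-1}z\;\mathbb 1\{j(a_i)\le j\}.$$

These ridge regression weights express $z$ approximately in terms of the sample. Computing them requires no duel involving $b$. They satisfy $\|w(b,j)\|^2\le\mathrm{lev}(b,j)$.

Small utility differences among tied arms could still add up under these weights. The next procedure detects this.

**Definition 4.4.** An *audit* at rate $q\in\{1,\frac12,\frac14,\dots,\frac1n\}$ draws independent marks $\xi_1,\dots,\xi_n\sim\mathrm{Bernoulli}(q)$. Let $P_\ell=\min\{1,\rho^{2-2\ell}/q\}$. Each tie child of level $\ell$ receives an independent coin with success probability $P_\ell/P_{\ell-1}$. A node is *open* if all coins on its path, including its own, succeed. Thus a node $J$ of level $\ell$ is open with probability $P_J:=P_\ell$. The audit returns the quadratic form

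$$Q(w)=\sum_{J\text{ open},\ \tau(J)\le qn}\ \frac1{qP_J}\Big(\sum_{i:\,a_i\in J}\xi_iw_i\Big)^2 .$$

To compute $Q$, route $e_1,\dots,e_{qn}$ and then the marked sample arms. Stop an arm when it enters a node that is not open. Also stop a sample arm when it enters a node with $\tau(J)>qn$.

> **Algorithm 2: Search$(S,\nu,\delta)$**
>
> If $D=N$, make every arm of $S$ a candidate and go to Step 4. Otherwise make $L$ *passes* through Steps 1–3, stopping early if $S$ becomes empty.
>
> Step 1: Start a fresh tree on $S$ and draw a fresh sample. Route $e_1,\dots,e_n$ and the sample through the early nodes. Record $c_1$ as a candidate.
>
> Step 2: Run $L^2$ audits at each rate, with independent marks and coins.
>
> Step 3: Remove $b$ from $S$ if, for some $j$, we have $\mathrm{lev}(b,j)\le L^{-4}$ and $Q(w(b,j))\le L^5$ in every audit.
>
> Step 4: Scan the candidates, comparing each with an incumbent at threshold $\nu L^{-15\bar\kappa}$. Replace the incumbent only when the candidate is declared better. Return the final incumbent.

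## 5 Theoretical Results

The main step is to show that Search finds a good arm for the price of about $D$ comparisons. We show that a removed arm is never much better than $c_1$, and that a pass removes half of the arms on average. The regret bound then follows by summing over the phases of SAC.

Lemmas 1–5 concern a single pass with $\nu\le\beta$. Put $\varepsilon=\psi(\nu)/L^{15}$. Since $\bar\kappa\ge\kappa$, an accurate tie at a node of level $\ell$ implies a utility difference of at most $\varepsilon\rho^{-\ell}$. We call a probability *negligible* if it is at most $(NL)^{O(1)}e^{-L/32}$, with an absolute constant in the exponent.

The first lemma collects routine properties of the tree. Its proof is in the supplement.

**Lemma 1.** *Except with negligible probability, the following hold.*

1. *All comparisons are accurate.*
2. *No node has depth $L$.*
3. *Every node satisfies $\tau(J)\,|J|/|S|\le L^2$.*
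4. *For every rate $q$, each node with $\tau(J)>qn$ contains $a_i$ for at most $L^3/q$ indices $i$.*

For a node $J$ other than the root, let $s_J$ be the utility of its pivot minus the utility of its parent's pivot. Let $\mathcal T_j$ be the set of nodes contained in the tie children of $c_1,\dots,c_j$. Put

$$h_j=u(c_1)-u(c_j),\qquad W_j^2=4L^2\varepsilon(h_j+2\varepsilon).$$

**Lemma 2.** *If all comparisons are accurate, then for every $j$ and every node $C$ of level $k\ge1$,*

$$\sum_{J\in\mathcal T_j}s_J^2\le W_j^2,\qquad \sum_{J\subseteq C}s_J^2\le W_j^2\rho^{2-2k}.$$

**Proof.** Let $I(J)$ be the smallest interval containing the utilities of the arms in $J$ and of its parent's pivot, if it has a parent. These intervals are nested along paths, and $|s_J|\le|I(J)|$. At level $\ell\ge1$ their length is at most $\omega_\ell=2\varepsilon\rho^{1-\ell}$.

The intervals of the two strict children of a node have disjoint interiors. Fix a real $x$ that is not the utility of any arm, and a node of level $k$. In its subtree, the level-$k$ nodes whose intervals contain $x$ form a path of at most $L$ nodes. Each of them starts at most one such path at level $k+1$, and so on. Hence at most $L^{\ell-k+1}$ intervals of level $\ell$ in the subtree contain $x$.

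Integrating over $x$ and using $\rho=2L$ gives

$$\sum_{J\subseteq C}s_J^2\le\sum_{\ell\ge k}\omega_\ell L^{\ell-k+1}\omega_k\le2L\omega_k^2\le W_j^2\rho^{2-2k}.$$

For $J\in\mathcal T_j$ we have $I(J)\subseteq[u(c_j)-\varepsilon,\,u(c_1)+\varepsilon]$. The same count, started at the root, gives

$$\sum_{J\in\mathcal T_j}s_J^2\le\sum_{\ell\ge1}\omega_\ell L^{\ell+1}(h_j+2\varepsilon)\le W_j^2.\qquad\blacksquare$$

For $w\in\mathbb R^n$, write $w(J)=\sum_{i:\,a_i\in J}w_i$, and let $w_J$ be the restriction of $w$ to these indices. The next lemma, also proved in the supplement, says that audits notice a large contribution from ties.

**Lemma 3.** *Fix a tree and a sample with the properties in Lemma 1. Suppose that $\|w\|\le1$ and $\sum_{J\in\mathcal T_j}s_Jw(J)>L^6W_j$. Then there is a rate at which an audit gives $Q(w)>L^5$ with probability at least $1/(32L)$.*

This implies that removals are safe.

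**Lemma 4.** *Except with negligible probability, every arm $b$ removed in the pass satisfies*

$$u(b)\le u(c_1)+(2L^{14}+3)\varepsilon+\delta\Lambda .$$

**Proof.** Condition on a tree and a sample as in Lemma 1. This fixes the at most $N^2$ vectors $w(b,j)$. If one of them meets the hypothesis of Lemma 3, it passes all audits with probability at most $e^{-L/32}$. So we may assume that whenever $b$ is removed using $w=w(b,j)$,

$$\sum_{J\in\mathcal T_j}s_Jw(J)\le L^6W_j\le \frac{h_j}2+(2L^{14}+1)\varepsilon.\tag{2}$$

The second inequality is the arithmetic–geometric mean inequality. With $z=A_b-A_{c_j}$, we have

$$u(b)-u(c_j)=\theta^\top V_0V_j^{-1}z+\sum_iw_i\,\theta\cdot z_i .$$

We bound three contributions.

- **The ridge term.** By Cauchy–Schwarz and $V_0\preceq V_j$, it is at most $(\theta^\top V_0\theta)^{1/2}\,\mathrm{lev}(b,j)^{1/2}\le\delta\Lambda$.
- **Sample arms in slots.** The slot between $c_{r-1}$ and $c_r$ holds at most $L^3$ of them, each with $0\le\theta\cdot z_i\le u(c_{r-1})-u(c_r)$. Only slots with $r\le j$ receive weight. Their total is at most $\|w\|L^{3/2}h_j\le h_j/2$.
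- **Sample arms in tie children.** For such an arm with $j(a_i)\le j$, the sum of $s_J$ over the nodes $J\in\mathcal T_j$ containing $a_i$ telescopes. The smallest of these nodes either has pivot $a_i$ or has level $\ell^*$. So the sum differs from $\theta\cdot z_i$ by at most $\omega_{\ell^*}\le2\varepsilon/\sqrt n$. These arms contribute at most the left side of (2) plus $2\varepsilon$.

All other sample arms have $z_i=0$. Adding the three bounds and using $u(c_j)+h_j=u(c_1)$ proves the claim. $\blacksquare$

We next show that many arms are removed.

**Lemma 5.** *The expected number of arms that survive the pass is at most $|S|/2$.*

**Proof.** Fix a tree with properties 1–3 of Lemma 1. Let $a_0$ be another independent uniform arm of $S$, and let $z_0=z(a_0)$. We bound the probability that $a_0$ survives. It is unanchored only if it lies in one of the two outer slots, which has probability at most $2L^2/n$.

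Let $U_j$ be defined like $V_j$, but from all of $a_0,\dots,a_n$, with $U_0=V_0$. Define a matrix indexed by $0,\dots,n$:

$$H_{i,i'}=z_i^\top U_{j(a_i)}^{-1}z_{i'}\;\mathbb 1\{j(a_{i'})\le j(a_i)\}.$$

Its diagonal is nonnegative. Using $1-x\le-\log x$ and $z_iz_i^\top\preceq(N/\delta)^2V_0$,

$$\operatorname{tr}H=\sum_{j=1}^K\operatorname{tr}\big(I-U_j^{-1}U_{j-1}\big)\le\log\frac{\det U_K}{\det V_0}\le d\log\Big(1+\frac{(n+1)N^2}{\delta^2}\Big)\le dL .$$

By exchangeability and Markov's inequality, $P(H_{0,0}>L^{-4}/2)\le2/L$.

We also claim that $\|Hy\|\le2\|y\|$ for every $y$. Let $v_j$ minimize

$$f_j(v)=v^\top V_0v+\sum_{i:\,j(a_i)\le j}(y_i-z_i\cdot v)^2 .$$

Then $(Hy)_i=z_i\cdot v_{j(a_i)}$, and

$$f_j(v_j)\ge f_{j-1}(v_{j-1})+\sum_{i:\,j(a_i)=j}\big(y_i-(Hy)_i\big)^2 .$$

Summing gives $\|y-Hy\|^2\le f_K(v_K)\le f_K(0)=\|y\|^2$, which proves the claim.

Let $G$ be the event that $a_0$ is anchored and $H_{0,0}\le L^{-4}/2$. Put $w=w(a_0,j(a_0))$. On $G$, the Sherman–Morrison formula gives

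$$\mathrm{lev}(a_0,j(a_0))=\frac{H_{0,0}}{1-H_{0,0}}\le L^{-4},\qquad w_i=\frac{H_{0,i}}{1-H_{0,0}} .$$

Let $y^J_i=\mathbb 1\{a_i\in J\}$ for $0\le i\le n$. On $G$ we then have $|w(J)|\le2|(Hy^J)_0|+y^J_0$. The tree is fixed, so exchangeability applies again:

$$E\Big[\mathbb 1_G\sum_Jw(J)^2\Big]\le\frac1{n+1}E\sum_J\big(2\|Hy^J\|+\|y^J\|\big)^2\le\frac{25}{n+1}E\sum_J\|y^J\|^2\le25L .$$

The last step holds because each arm lies in at most $L$ nodes.

Averaging over the marks and coins of one audit gives

$$E[Q(w)\mid a_0,\dots,a_n]\le\sum_J\big(w(J)^2+\|w_J\|^2\big)\le\sum_Jw(J)^2+L\|w\|^2 .$$

There are at most $L^3$ audits. So the probability that $G$ holds and some audit has $Q(w)>L^5$ is at most $26/L$.

Altogether, $a_0$ survives with probability at most $2L^2/n+28/L$, plus the negligible probability of a bad tree. This is less than $1/2$. $\blacksquare$

**Lemma 6.** *For every nonempty $S$ and every $\nu\in(0,1]$, Search duels only arms of $S$, and its expected number of duels is at most $C_\kappa L^{44\bar\kappa}D/\nu^2$. With probability at least $1-\delta$, its output has utility at least $\max_{a\in S}u(a)-\psi(\nu)-\delta\Lambda$.*

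**Proof.** The utility claim is trivial for $\nu>\beta$, so let $\nu\le\beta$. If Step 4 is accurate, the incumbent never gets worse, and no candidate exceeds the output by more than $\varepsilon$. This settles the case $D=N$.

Otherwise, Lemma 5 shows that $S$ ends empty with probability at least $1-N2^{-L}$. Its best arm is then removed in some pass. By Lemma 4, the output falls short of that arm by at most

$$(2L^{14}+4)\varepsilon+\delta\Lambda\le\psi(\nu)+\delta\Lambda .$$

For large $C_0$, the failure probabilities of all passes and of Step 4 sum to at most $\delta$.

The cost bound does not rely on accuracy. A comparison at level $\ell<\ell^*$ uses at most $9L^{1+30\bar\kappa}\rho^{2\ell\bar\kappa}/\nu^2$ duels, and $\rho^{2\ell}\le\rho^2n$. An audit routes $2qn$ arms in expectation, each through at most $L$ nodes. A node of level $\ell$ is open with probability at most $\rho^{2-2\ell}/q$, independently of the tree, the sample and the marks. So the expected cost of an audit is at most

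$$18L^{2+30\bar\kappa}(\rho^2n)^{\bar\kappa}/\nu^2 .$$

There are at most $L^4$ audits in all, and $\rho^2n\le8dL^8$. Steps 1 and 4 together make $O(nL^2)$ comparisons at the level-$0$ threshold, or at most $N$ when $D=N$. These estimates give the stated cost. $\blacksquare$

We now turn to regret. Define $F(\nu)=\nu^{-2}\psi(\nu)\,\mathbb 1\{4\psi(\nu)\ge\Delta\}$.

**Lemma 7.** *If $\beta\le\nu_0\le1$ and $1\le\lambda\le N/D$, then for every $T$, SAC satisfies*

$$E[R(T)]\le C_\kappa\sum_{k\ge0}(k+\log N)^{44\bar\kappa}\Big[D\lambda\,F(2\nu_k)+\frac N\lambda\,F\Big(\frac{\nu_k}{\sqrt\lambda}\Big)+\frac{2^{-k}\Lambda}{\beta^2}\Big].$$

**Proof.** If Step 2 of a phase is accurate, arm 1 enters the next set, whatever happened earlier. Suppose that Step 2 is accurate in phases $k-2$ and $k-1$, and that Search succeeds in phases $k-1$ and $k$, omitting phases with negative index. This event has probability $1-O(\delta_k)$. On it,

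$$\mathrm{gap}(b_k)\le\psi(\nu_k/\sqrt\lambda)+\delta_k\Lambda,\qquad\max_{a\in S_k}\mathrm{gap}(a)\le2\psi(2\nu_k)+8\delta_k\Lambda .$$

For $k\ge1$, the second bound holds because each arm of $S_k$ is at most $\psi(\nu_{k-1})$ below $b_{k-1}$. For $k=0$ it holds because $\psi(2\nu_0)=\Lambda$.

A gap is either $0$ or at least $\Delta$. So a gap that is at most $2\psi(\nu)+8\delta_k\Lambda$ is also at most $4\nu^2F(\nu)+16\delta_k\Lambda$. Off the event above, gaps are at most $\Lambda$.

Given the past, the expected regret of Step 1 is at most its expected length times the largest gap in $S_k$. Lemma 6 bounds that length by $C_\kappa L^{44\bar\kappa}D\lambda/\nu_k^2$. Step 2 has at most $9NL/\nu_k^2$ duels, each with regret at most $\mathrm{gap}(b_k)$. To conclude, use $L=O(k+\log N)$, $D\lambda\le N$ and $N\delta_k/\nu_k^2\le2^{-k}/\beta^2$. $\blacksquare$

Choosing the parameters gives our main theorem.

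**Theorem 8.** *Suppose (1) holds. SAC with $\nu_0=\beta$ and $\lambda=(N/D)^\alpha$ satisfies*

$$\sup_TE[R(T)]\le\tilde O\Big(\frac{\Lambda}{\beta^2}\,D^{1-\alpha}N^{\alpha}\,\Big(\frac\Lambda\Delta\Big)^{(2\kappa-1)_+}\Big).$$

*The hidden factor is $C_\kappa(\log N)^{44}$ for $\kappa<1/2$, and $C_\kappa(\log(N\Lambda/\Delta))^{44\bar\kappa+1}$ for $\kappa\ge1/2$.*

**Proof.** We apply Lemma 7 in three cases.

If $\kappa=0$, then $\lambda=1$, and the only nonzero value of $F$ in the sum is $F(2\beta)\le\Lambda/\beta^2$.

If $0<\kappa<1/2$, then

$$F(\nu)\le\frac\Lambda{\beta^2}\min\{1,\nu/\beta\}^{1/\kappa-2}.\tag{3}$$

The bracket in Lemma 7 decays geometrically in $k$. The sum is therefore at most $C_\kappa(\log N)^{44}\Lambda\beta^{-2}\big(D\lambda+N\lambda^{-1/(2\kappa)}\big)$. Both terms in the last factor equal $D^{1-\alpha}N^\alpha$.

If $\kappa\ge1/2$, then

$$F(\nu)\le\frac\Lambda{\beta^2}\Big(\frac{4\Lambda}\Delta\Big)^{2\kappa-1}\mathbb 1\Big\{\nu\ge\beta\Big(\frac{\Delta}{4\Lambda}\Big)^\kappa\Big\}.\tag{4}$$

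So $F$ contributes only in the first $C_\kappa\log(4\Lambda/\Delta)$ phases. In this case $D\lambda=N/\lambda=\sqrt{DN}$. $\blacksquare$

## 6 SAC Without Tuning

CTB needs no information about the noise, whereas Theorem 8 uses $\kappa$ and $\beta$. Define *untuned SAC* by the inputs $\bar\kappa=1$, $\nu_0=1$ and $\lambda=\sqrt{N/d}$. It uses only the features.

**Theorem 9.** *For every $\kappa\in[0,1]$ and $\beta$ satisfying (1), untuned SAC has*

$$\sup_TE[R(T)]\le\tilde O\Big(\sqrt{dN}\,\frac\Lambda{\beta^2}\Big(\frac\Lambda\Delta\Big)^{(2\kappa-1)_+}\Big).$$

*The hidden factor is $C_\kappa(\log(N/\beta))^{45}$ for $\kappa<1/2$, and $C_\kappa(\log(N\Lambda/(\beta\Delta)))^{45}$ otherwise.*

**Proof.** Lemma 7 applies to each such pair $(\kappa,\beta)$, with $D\lambda=N/\lambda=\sqrt{dN}$. There are $O(\log(2/\beta))$ phases with $2\nu_k>\beta$. For $\kappa<1/2$ we have $F\le\Lambda/\beta^2$ in those phases. Afterwards $F$ vanishes if $\kappa=0$, and decays geometrically by (3) otherwise. For $\kappa\ge1/2$, use (4). $\blacksquare$

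With $\kappa=0$, Theorem 9 replaces the factor $\frac{(N-1)(N-2)}2M$ of [1] by $\tilde O(\sqrt{dN})$. With $\kappa=1/2$ and the largest valid $\beta$, it shows that on every instance

$$\sup_TE[R(T)]\le\tilde O\Big(\sqrt{dN}\,\max_{i<j}\frac{u(i)-u(j)}{(2p_{i,j}-1)^2}\Big).\tag{5}$$

The bound of [1] divides the largest utility difference by the smallest squared advantage. In (5), both come from the same pair.

## 7 Lower Bound

We show that Theorem 8 is optimal up to logarithms. In the construction, one arm looks far better than the rest, but a hidden arm may be slightly better still. The system can look for it by challenging arms one at a time, which is costly if it exists. It can instead duel the other arms against each other, which is costly if it does not.

**Theorem 10.** *Let $\kappa\ge0$, $0<\beta\le1/2$ and $40\log N\le d\le N$. There are $N$ arms in $\mathbb R^d$ with the following property. For every algorithm, even one that knows $\kappa$ and $\beta$, some instance on these arms satisfies (1), has $\Lambda=1$, and gives*

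$$\sup_TE[R(T)]\ge\frac{c_\kappa}{(\log N)^{\bar\kappa}}\cdot\frac{D^{1-\alpha}N^\alpha}{\beta^2\,\Delta^{(2\kappa-1)_+}} .$$

*For $\kappa\ge1/2$, the instance can be required to have $\Delta$ below any given positive number.*

**Proof.** In this proof, arm indices are names and not ranks. Let $m=N-2$. The assumptions force $m\ge200$.

*The arms.* We first construct unit vectors $x_1,\dots,x_m\in\mathbb R^{d-3}$. They fall into $B$ mutually orthogonal groups, each of size at most $2m/B$, and satisfy $|x_i\cdot x_k|\le\zeta\le1/2$ for $i\ne k$.

Two independent normalized sign vectors in dimension $r$ violate this inequality with probability at most $2e^{-r\zeta^2/2}$. By a union bound, a group can be built in dimension $r$ whenever $r\zeta^2\ge4\log N$. For $\kappa\le1$, take $\zeta=1/2$ and $B=\lfloor(d-3)/\lceil16\log N\rceil\rfloor$. For $\kappa>1$, take $B=1$ and $\zeta^2=4\log N/(d-3)$. In both cases,

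$$B\zeta^{-2\kappa}\ge c_\kappa D/(\log N)^{\bar\kappa}.\tag{6}$$

The arms are $m$ *ordinary* arms $(x_i,1,i,0)$, a *favorite* $(0,0,0,0)$, and a *floor* $(0,0,0,1)$. The favorite always has utility $0$.

*The utilities.* Fix $0<4\epsilon\le g\le1/4$. Choose $0<\eta\le\zeta\epsilon/(2N)$ so that no instance below has equal utilities. Each of the following assignments is linear in the features.

- In instance $0$, ordinary arm $i$ has utility $-g-\eta(i-1)$ and the floor has utility $-1$. The favorite is best, and $\Delta=g$.
- In instance $k\in\{1,\dots,m\}$, ordinary arm $i$ has utility $\epsilon(4x_i\cdot x_k-3)+\eta(k-i)$ and the floor has utility $\epsilon-1$. Arm $k$ has utility $\epsilon$, and the other ordinary arms have utilities in $(-6\epsilon,0)$. So $\Delta=\epsilon$.

In every instance $\Lambda=1$.

*The advantages.* Put $\gamma_1=\beta(2g)^\kappa$ and $\gamma_2=\beta(9\zeta\epsilon)^\kappa\le\gamma_1$. Pairs containing the floor have advantage $\beta$. Other pairs containing the favorite, or containing arm $k$ in instance $k$, have advantage $\gamma_1$. Their utilities differ by at most $2g$. All remaining pairs have advantage $\gamma_2$, and their utilities differ by at most $9\zeta\epsilon$. Thus (1) holds.

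*The trade-off.* Let $R_k$ denote $\sup_TE[R(T)]$ in instance $k$. We claim that

$$R_0\ge\frac{gB}{400\gamma_2^2}\qquad\text{or}\qquad\max_{k\ge1}R_k\ge\frac{\epsilon m}{800\gamma_1^2}.\tag{7}$$

Suppose the first inequality fails. Let $T=\lfloor m/(200\gamma_1^2)\rfloor$, and let $\mathbb P_k$ be the law of the first $T$ duels in instance $k$. Among these duels, let $T_k$ count those containing arm $k$, and let $U$ count those between ordinary arms. Then $\sum_kT_k\le2T$ and $E_0[U]\le R_0/g$.

Instances $0$ and $k$ differ on only two kinds of pairs. On pairs containing $k$, the winning probabilities differ by at most $\gamma_1$. On other ordinary pairs that meet the group of $k$, they differ by at most $\gamma_2$. A given pair is of the second kind for at most $4m/B$ values of $k$.

All winning probabilities lie in $[1/4,3/4]$, where a difference of $\gamma$ gives Kullback–Leibler divergence at most $6\gamma^2$. By the chain rule,

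$$\frac1m\sum_{k=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{12\gamma_1^2T}m+\frac{24\gamma_2^2R_0}{gB}\le0.12 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence the average of $E_k[T_k]$ is at most $2T/m+T/4\le T/2$. In instance $k$, every duel without arm $k$ costs at least $\epsilon$. So some $R_k$ is at least $\epsilon T/2$, which proves (7).

*The parameters.* By (6) and (7), either

$$R_0\ge\frac{c_\kappa\,D\,g\,\epsilon^{-2\kappa}}{\beta^2(\log N)^{\bar\kappa}}\qquad\text{or}\qquad\max_{k\ge1}R_k\ge\frac{c_\kappa\,N\,\epsilon\,g^{-2\kappa}}{\beta^2}.$$

For $\kappa<1/2$, take $g=1/4$ and $\epsilon=(D/N)^{1/(1+2\kappa)}/16$. Both numerators are then at least $c_\kappa D^{1-\alpha}N^\alpha$.

For $\kappa\ge1/2$, take any $g\le1/4$ and $\epsilon=g(D/N)^{1/(4\kappa)}/4$. The numerators are at least $c_\kappa\sqrt{DN}\,g^{1-2\kappa}$ and $c_\kappa\sqrt{DN}\,\epsilon^{1-2\kappa}$. Since $g$ and $\epsilon$ are the respective values of $\Delta$, the theorem follows. $\blacksquare$

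Taking $\kappa=1/2$ shows that the factor $\sqrt{dN}$ in (5) is also optimal up to logarithms.

## 8 Conclusion

We gave horizon-free weak regret bounds for dueling bandits with dependent arms that are sublinear in the number of arms and tolerate nearly tied pairs. They are optimal up to logarithms for every exponent $\kappa$. For $1/2\le\kappa\le1$, a single untuned algorithm attains the optimum.

The results have limits. The powers of the logarithms are large, and we make no claim about practical performance. The lower bound needs $d\ge40\log N$ and $\beta\le1/2$, and it concerns algorithms that are not told $\Delta$. It applies to the full class (1), so it does not rule out smaller regret when the user is known to follow an exact logit or probit model.

## 9 Supplement

### 9.1 Proof of Lemma 1

Property 1 follows from a union bound over at most $N^2L$ comparisons. Condition on accurate outcomes for all of them, and write $\mu(J)=|J|/|S|$.

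Fix an arm, and let $J_1\supset J_2\supset\cdots$ be the nodes containing it. Put $\tau(J_0)=0$. The stream up to time $\tau(J_{r-1})$ determines $J_r$ and contains none of its arms. Given this part of the stream, the pivot of $J_r$ is uniform on $J_r$, and $\tau(J_r)-\tau(J_{r-1})$ is geometric with parameter $\mu(J_r)$.

Call a pivot *central* if at most three quarters of its node is better than it and at most three quarters is worse. Each pivot is central with conditional probability at least $1/2$. After a central pivot, the next node on the path either has a higher level or is at most three quarters as large. A path that reaches depth $L$ therefore has at most $\ell^*+\log_{4/3}N\le L/10$ central pivots among its first $L-1$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-L/10}$. A union bound over arms gives property 2.

Each waiting time exceeds $L/\mu(J_r)$ with probability at most $e^{1-L}$. Take a union bound over arms and depths. A node $J$ has at most $L$ ancestors, counting itself, and each has mass at least $\mu(J)$. So $\tau(J)\le L^2/\mu(J)$, which is property 3.

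Given the tree, the number of sample indices in $J$ is binomial with mean $n\mu(J)$. By Chernoff's bound, it exceeds $6(n\mu(J)+L)$ with probability at most $2^{-6L}$. Take a union bound over the nodes. If $\tau(J)>qn$, property 3 gives $n\mu(J)\le L^2/q$. The count is then at most $6(L^2/q+L)\le L^3/q$. $\blacksquare$

### 9.2 Proof of Lemma 3

Write $W=W_j$ and $x_J=s_Jw(J)$. The hypothesis and Lemma 2 imply $W>0$. We first select a family of similar nodes. We then choose a rate to suit that family and apply the second moment method.

**The family.** At most $nL$ nodes contain a sample arm. So the nodes of $\mathcal T_j$ with $x_J\le W/(nL)$ contribute at most $W$ to $\sum_{J\in\mathcal T_j}x_J$. For each of the other nodes, $|s_J|\le W$ and $w(J)^2\le n$ give

$$\frac1{nLW}\le\frac{x_J}{s_J^2}=\frac{w(J)^2}{x_J}\le\frac{n^2L}W .$$

Group these nodes by depth and by the dyadic range of this ratio. There are at most $L^2$ groups. Hence there are a number $t>0$ and a family $\mathcal K\subseteq\mathcal T_j$ of nodes of equal depth such that

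$$t\,s_J^2\le x_J\le2t\,s_J^2\quad(J\in\mathcal K),\qquad Z:=\sum_{J\in\mathcal K}x_J\ge\frac{(L^6-1)W}{L^2}>32L^3W .$$

The nodes of $\mathcal K$ are disjoint, so $\sum_{J\in\mathcal K}\|w_J\|^2\le1$.

**The rate.** Let $\sigma^2=\sum_{J\in\mathcal K}s_J^2$. Lemma 2 gives $\sigma^2\le W^2$, and Cauchy–Schwarz gives $W\le Z\le\sigma\sqrt n$. So one of the available rates satisfies

$$qW^2/2<\sigma^2\le qW^2 .$$

Since $t\le Z/\sigma^2$, Lemma 2 shows that every node $C$ of level $k\ge1$ satisfies

$$\sum_{J\in\mathcal K,\ J\subseteq C}x_J\le2tW^2\rho^{2-2k}\le\frac{4Z\rho^{2-2k}}q .\tag{8}$$

By property 4 of Lemma 1 and Cauchy–Schwarz, the nodes of $\mathcal K$ with $\tau(J)>qn$ contribute at most $\sigma\sqrt{L^3/q}\le L^{3/2}W\le Z/2$ to $Z$. Let $\mathcal K'$ consist of the remaining nodes of $\mathcal K$.

**The second moment.** Consider an audit at rate $q$, and let $O_J$ indicate that $J$ is open. Define

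$$X=\sum_{J\in\mathcal K'}\frac{O_Js_J}{qP_J}\sum_{i:\,a_i\in J}\xi_iw_i,\qquad Y=\sum_{J\in\mathcal K'}\frac{O_Js_J^2}{qP_J}.$$

Then $E[X]=\sum_{J\in\mathcal K'}x_J\ge Z/2$ and $E[Y]\le W^2$. By Cauchy–Schwarz, $X^2\le Q(w)\,Y$.

A node $J\in\mathcal K$ of level $\ell$ has $s_J^2\le W^2\min\{q,\rho^{2-2\ell}\}=W^2qP_J$. Since the nodes are disjoint, each mark appears in $X$ at most once. Therefore

$$E\big[\operatorname{Var}(X\mid O)\big]\le\sum_{J\in\mathcal K'}\frac{s_J^2\|w_J\|^2}{qP_J}\le W^2 .$$

Suppose the smallest common ancestor of $J$ and $J'$ has level $k$. The two paths share exactly the coins of levels at most $k$, so $E[O_JO_{J'}]=P_JP_{J'}/P_k$. We have $P_0=1$ and $1/P_k\le1+q\rho^{2k-2}$.

For fixed $J$ and $k\ge1$, all such $J'$ lie inside the largest level-$k$ ancestor of $J$. Applying (8) to that ancestor, for each $k$, gives

$$E\big[E[X\mid O]^2\big]\le\sum_{J\in\mathcal K'}x_J\,(Z+4\ell^*Z)\le(1+4\ell^*)Z^2 .$$

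Thus $E[X^2]\le(2+4\ell^*)Z^2\le LZ^2$.

The Paley–Zygmund inequality gives $P(X\ge Z/4)\ge1/(16L)$. Markov's inequality gives $P(Y>32LW^2)\le1/(32L)$. So with probability at least $1/(32L)$, we have both $X\ge Z/4$ and $Y\le32LW^2$. On that event,

$$Q(w)\ge\frac{Z^2}{512\,L\,W^2}>L^5.\qquad\blacksquare$$
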